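# A short proof of the obstruction to global stabilization of an inverted pendulum

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverted pendulum is controlled by the horizontal acceleration of its pivot. The feedback is continuous, locally Lipschitz in the state, and may depend on time. Polekhin proved that if an equilibrium above the horizontal has a strict time-independent Lyapunov function, then some solution never becomes horizontal and avoids a neighborhood of the equilibrium, for as long as it exists in forward time. We obtain such a solution directly: release the rod from rest at the smallest angle from which it never goes below the horizontal. The proof uses no exit times, exit maps or topology of level sets. The only theorem quoted is continuous dependence on initial data. Under the same hypotheses, the argument covers the spherical pendulum and the pendulum on a cart.

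## 1. Introduction

A feedback that holds a pendulum upright after small disturbances need not do so after large ones. For continuous autonomous feedback, one reason is that a closed configuration manifold is not contractible [2]. That reason disappears if only positions above the horizontal are considered. Nevertheless, Polekhin [1, Theorem 2.1] found an obstruction there too. If a locally Lipschitz horizontal control, possibly time-dependent, admits a strict Lyapunov function near an equilibrium above the horizontal, then some motion neither falls nor comes near that equilibrium. This note gives a simpler proof of his theorem under the same hypotheses.

The proof in [1] follows the Ważewski method [3]. A level set of the Lyapunov function is identified as a circle by Wilson's theorem [4] and is joined by two arcs to the two horizontal positions. One then describes the exit set of the region outside the circle and proves that the first-exit map is continuous. If every solution left the region, a connected set would be mapped continuously onto a disconnected one. The method is developed for more general systems in [5]. As we recall that paper, whose text we could not consult, a single path from the equilibrium to the exit set suffices there.

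The related problem of Whitney [6] asks only for a motion without falling, when the motion of the pivot is prescribed. Proofs are given in [8, 9, 10, 11], and the history is told in [11, 12]. The elementary proof in [11] sorts the release angles by the side on which the rod first becomes horizontal. It shows that both classes are open by examining that first contact. The argument closest to ours is Littlewood's [7]. He takes this openness for granted and considers the supremum of the angles from which the rod falls to the left.

We borrow Littlewood's idea of an extremal angle, but apply it to another set: the angles for which the non-strict inequalities $0\le q(t)\le\pi$ hold at all times. This definition does not ask which event happens first, or where. The set is therefore closed by continuous dependence alone, and there is no first contact to examine. Only the solution starting at its least element has to be studied. The second derivative test keeps this solution off the horizontal, and minimality keeps it away from the equilibrium.

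The individual ingredients are known. The sign of the acceleration of a horizontal rod is also the key fact in [1], and our use of it is standard in the theory of bound sets [12, 13]. The minimality step is an elementary relative of the barrier property of viability kernels [14]. What we add is their arrangement into a direct proof, which relies on no result of these papers.

Section 2 contains the whole proof for the simple pendulum. Section 3 treats the spherical pendulum and the pendulum on a cart.

## 2. Simple inverted pendulum

In suitable units, the equations of motion are

$$
\dot q=p,\qquad \dot p=u(q,p,t)\sin q-\cos q. \tag{1}
$$

The rod is horizontal at $q=0$ and $q=\pi$, and we put $M=\{(q,p):0<q<\pi\}$. The control $u\colon\mathbb R^3\to\mathbb R$ is assumed *admissible*: it is continuous and, on each compact set, Lipschitz in the variables other than $t$. No periodicity or growth condition is imposed.

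Let $\mu\in M$ be an equilibrium. Since $\dot q=p$, it has the form $\mu=(c,0)$. As in [1], suppose that $\mu$ has a closed neighborhood $U\subset M$ carrying a $C^1$ function $V$ such that

- **L1.** $V(\mu)=0$, and $V>0$ on $U\setminus\{\mu\}$;
- **L2.** the derivative of $V$ along the system is negative on $U\setminus\{\mu\}$ for all $t$.

As in the proof in [1], solutions are followed forward from a time $t_0$. The *interval of existence* of a solution is its maximal interval $[t_0,\omega)$, where $\omega\le\infty$. We use continuous dependence on initial data in its usual form [15, Ch. V, Theorem 2.1], valid for any continuous right-hand side that is locally Lipschitz in the state.

**(C)** *If a solution $z$ exists on $[t_0,T]$, then so do all solutions whose initial values are close enough to $z(t_0)$. They converge to $z$ uniformly on $[t_0,T]$ as their initial values tend to $z(t_0)$.*

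**Theorem 2.1** (Polekhin [1]). *Let $u$ be admissible, let $t_0\in\mathbb R$, and let $\mu\in M$ be an equilibrium of (1) with a function $V$ satisfying L1 and L2. Then there are an open neighborhood $B\subset M$ of $\mu$ and a solution, starting at time $t_0$, that lies in $M\setminus B$ throughout its interval of existence.*

*Proof.* Take a closed disc $D\subset\operatorname{int}U$ centered at $\mu$ and put, as in Lyapunov's stability theorem,

$$
B=\{z\in\operatorname{int}D:\ V(z)<\min\nolimits_{\partial D}V\}.
$$

By L1, this is an open neighborhood of $\mu$. By L2, $V$ does not increase along a solution while it is in $D$. So a solution that visits $B$ cannot reach $\partial D$ afterwards, and it stays in $M$ from then on.

For $a\in\mathbb R$, let $z_a=(q_a,p_a)$ be the solution with $z_a(t_0)=(a,0)$, and let $J_a$ be its interval of existence. Put

$$
A=\{a\in\mathbb R:\ 0\le q_a(t)\le\pi\ \text{ for all } t\in J_a\}.
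$$

Then $c\in A\subset[0,\pi]$. The set $A$ is closed, because by (C) a relation $q_a(T)\notin[0,\pi]$ survives small changes of $a$. Let $\alpha=\min A$.

*The solution $z_\alpha$ stays in $M$.* Suppose $q_\alpha(\tau)=0$. Then $\dot q_\alpha(\tau)=0$, since either $\tau=t_0$ or $\tau$ is an interior minimum point of $q_\alpha$. By (1), $\ddot q_\alpha(\tau)=-1$. Hence $q_\alpha<0$ just after $\tau$, contrary to $\alpha\in A$. The value $\pi$ is excluded in the same way, with $\ddot q_\alpha(\tau)=1$.

*The solution $z_\alpha$ avoids $B$.* Suppose $z_\alpha(T)\in B$. The sets $M$ and $B$ are open. So by (C), for $a$ slightly less than $\alpha$, the solution $z_a$ lies in $M$ on $[t_0,T]$ and $z_a(T)\in B$. Having visited $B$, it also lies in $M$ after $T$. Thus $a\in A$, contrary to the minimality of $\alpha$. ∎

The proof shows slightly more than was stated. The solution starts from rest, its initial angle depends only on $u$ and $t_0$, and $\max A$ gives a second such solution. The complements to the theorem noted in [1] are also easy to recover.

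*A family of solutions.* Fix $k\ge0$ and replace the initial values $(a,0)$ by $(a,k(a-c))$. Only the case $\tau=t_0$, $k>0$ needs a new remark: for $a=0$ and $a=\pi$ the initial velocity points out of $[0,\pi]$, so these values are not in $A$. The lines for different $k$ meet only at $\mu$, so different $k$ give different solutions.

*Impacts and continuation.* The solution found never touches the horizontal. It therefore remains a solution when a floor is added, whatever the law of impact. If $u$ is bounded, then $\dot p$ is bounded and the solution exists for all $t\ge t_0$.

*An additional torque.* Add to $\dot p$ an admissible term $w(q,p,t)$ with $w(0,0,t)<1$ and $w(\pi,0,t)>-1$ for all $t$. The two accelerations in the proof become $-1+w(0,0,\tau)<0$ and $1+w(\pi,0,\tau)>0$. Only their signs were used, so Theorem 2.1 holds for the new system too.

## 3. Systems with two degrees of freedom

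The dimension of the phase space played no part above. Consider a system $\dot z=f(z,t)$ on a smooth manifold $X$, with $f$ continuous and locally Lipschitz in $z$. Let $M=\{h>0\}$ for a smooth function $h\colon X\to\mathbb R$. Assume that along every solution $h$ is twice differentiable in $t$ and

$$
h=\dot h=0\quad\Longrightarrow\quad\ddot h<0. \tag{2}
$$

Call a set $B\subset M$ *safe* if every solution that is in $B$ at some time $T\ge t_0$ stays in $M$ afterwards, as long as it exists. The first paragraph of the proof of Theorem 2.1, with a coordinate ball as $D$, gives an open safe neighborhood of any equilibrium in $M$ for which L1 and L2 hold.

**Lemma 3.1.** *In this setting, let $B$ be open and safe. Let $\gamma\colon[0,1]\to X$ be a continuous path with $h(\gamma(0))<0$ and $\gamma(1)\in B$, and suppose that $\dot h=0$ at every point $(\gamma(s),t_0)$. Then some solution starting on $\gamma$ at time $t_0$ lies in $M\setminus B$ throughout its interval of existence.*

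*Proof.* Let $z_s$ be the solution with $z_s(t_0)=\gamma(s)$. Let $A$ be the set of those $s$ for which $h(z_s(t))\ge0$ on the whole interval of existence. It is closed by (C), it contains $1$, and it does not contain $0$. So $\alpha=\min A$ exists and is positive.

At a zero of $h(z_\alpha(t))$ we would have $\dot h=0$, since the zero is either $t_0$ or an interior minimum point. By (2), $h$ would then become negative. Hence $z_\alpha$ stays in $M$.

Suppose $z_\alpha(T)\in B$. By (C), for $s$ slightly less than $\alpha$, the solution $z_s$ lies in $M$ on $[t_0,T]$ and $z_s(T)\in B$. Since $B$ is safe, $s\in A$, which is a contradiction. ∎

For the spherical pendulum, let $r\in\mathbb S^2$ be the direction of the rod and $(u,v,0)$ the acceleration of the pivot. The phase space is $X=T\mathbb S^2$, the controls are functions on $X\times\mathbb R$, and

$$
\ddot r=\lambda r-(u,v,1),\qquad \lambda=r\cdot(u,v,1)-|\dot r|^2. \tag{3}
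$$

Here $M=\{r_3>0\}$.

For the pendulum on a cart of mass $m>0$ and position $x$, driven by a horizontal force $u(q,p,x,y,t)$, we have $X=\mathbb R^4$, $M=\{0<q<\pi\}$ and

$$
\begin{aligned}
\dot q&=p, & \dot p&=\frac{u\sin q+p^2\sin q\cos q-(1+m)\cos q}{m+\cos^2q},\\
\dot x&=y, & \dot y&=\frac{u+p^2\cos q-\sin q\cos q}{m+\cos^2q}.
\end{aligned} \tag{4}
$$

**Theorem 3.2** (cf. [1, Theorems 3.1 and 3.2]). *Consider (3) or (4) with admissible controls, and let $t_0\in\mathbb R$. Let $\mu\in M$ be an equilibrium with a function $V$ satisfying L1 and L2. Then there are an open neighborhood $B\subset M$ of $\mu$ and a solution, starting from rest at time $t_0$, that lies in $M\setminus B$ throughout its interval of existence.*

*Proof.* For (3), take $h=r_3$. Then $\ddot h=\lambda h-1$, so (2) holds. For (4), take $h=q(\pi-q)$. If $h=\dot h=0$, then $q\in\{0,\pi\}$ and $p=0$. Thus $\dot p=-\cos q$ and $\ddot h=(\pi-2q)\dot p=-\pi$, so (2) holds again.

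In both systems $\mu$ is a state of rest, and $\dot h=0$ at every state of rest. Let $B$ be an open safe neighborhood of $\mu$, and let $\gamma$ be a path of states of rest leading from a point with $h<0$ to $\mu$. Lemma 3.1 applies. ∎

In [1] the spherical pendulum is described by its inclination $\varphi\in(-\pi/2,\pi/2)$ and azimuth $\theta$, and the controls need not be periodic in $\theta$. The same proof covers that formulation with $h=\varphi$, because $\ddot\varphi=-1$ whenever $\varphi=0$.

## 4. Conclusion and discussion

Besides continuous dependence, the proof of Theorem 2.1 uses two facts: the equilibrium has a safe neighborhood, and a horizontal rod at rest accelerates downward. Neither can simply be omitted.

For the first, take $u=0$. Conservation of $p^2/2+\sin q$ shows that every solution remaining in $M$ tends to the unstable equilibrium $(\pi/2,0)$.

For the second, replace $M$ by the narrower strip $\delta<q<\pi-\delta$, where $0<\delta<\pi/2$. Put $\xi=q-\pi/2$ and

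$$
u=\frac{\cos q-p-\xi}{\max\{\sin q,\sin\delta\}}.
$$

In this strip $\ddot\xi+\dot\xi+\xi=0$, and $V=\xi^2+\xi p+p^2$ satisfies $\dot V=-V$. So L1 and L2 hold, but every solution remaining in the strip tends to the equilibrium.

Finally, the definition of $\alpha$ in Section 2 mentions neither $V$ nor $B$. Whenever $A$ is nonempty, the single solution $z_\alpha$ therefore avoids all open safe sets at once, whatever their shape. These sets may even depend on time. The last step of the proof needs only an open set of states at time $T$ from which the rod never becomes horizontal.
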